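\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\src}{\mathrm{src}}
\newcommand{\tar}{\mathrm{tar}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\cB}{\mathcal{B}}
\allowdisplaybreaks

\title{Shift Identification in Hybrid Transfer RL:\\
A Tight Trade-off Between Source Memory and Target Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid transfer reinforcement learning (RL) saves target samples by first locating the state-action pairs at which the source dynamics are wrong. For a $\beta$-separable shift and a $\sigma$-reachable target, \citet{qu} locate them in $\widetilde O(HS^2A/(\sigma\beta)^2)$ episodes, using a stored model with $S^2A$ entries. We determine how far these two costs can be lowered together. If $b\in[1,S]$ bits of the source are kept per pair on average, then $\widetilde\Omega(S^2A/(\sigma\beta^2\sqrt b))$ episodes are necessary. This holds even if the bits are an arbitrary function of the exact source kernel and only one pair is shifted. It also holds for learning a sufficiently accurate policy. We give an identification algorithm that matches the bound up to logarithms and an additive $H^3SA/\sigma$. Finally, we determine the trade-off for sources whose transition probabilities are all small. It has up to four regimes, including a plateau on which polynomially more memory saves no samples.
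\end{abstract}

\section{Introduction}
An RL agent that enters a new environment often has experience from an older or simulated one. In the hybrid transfer RL (HTRL) setting of \citet{qu}, the two environments differ on an unknown set $\cB$ of state-action pairs. When every difference is at least $\beta$ in total variation, their algorithm HySRL first identifies $\cB$ and then relearns only those pairs. The identification step is the part of their sample bound that does not shrink with $|\cB|$.

This step has two costs of order $S^2A$. It estimates every target transition law, and it compares the estimates with a stored copy of every source transition law. Both costs look avoidable. Testing a distribution takes fewer samples than learning it, and a short fingerprint is usually enough to check two objects for equality. A fingerprint would also let a deployed agent monitor its environment without carrying the source model. We therefore ask:
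\begin{quote}\textit{How many target episodes does it take to locate the shift when only $M$ bits of the source are remembered?}\end{quote}

\paragraph{Contributions.} Write $b=M/(SA)$, truncated to $[1,S]$.
\begin{itemize}
\item We prove that $\widetilde\Omega(S^2A/(\sigma\beta^2\sqrt b))$ episodes are necessary (Theorem~\ref{thm:lower}), already for $|\cB|=1$. The bound also applies to policy learning, at every accuracy for which HySRL uses its source data. Hence the factor $S^2A/\beta^2$ in Lemma~1 and Theorem~2 of \citet{qu} is unavoidable with $\widetilde O(SA)$ bits, and removing a factor $\sqrt S$ from it requires a summary about as large as the model.
\item We match the bound for identification, up to logarithms and an additive $H^3SA/\sigma$, under the assumptions of \citet{qu} (Theorem~\ref{thm:upper}).
\item We find the trade-off for sources whose transition probabilities are at most $F/S$ (Theorem~\ref{thm:flat}). For nearly uniform sources and constant $\beta$, about $\sqrt S$ bits per pair are as good as the whole model. The usual nearly uniform instances therefore cannot prove Theorem~\ref{thm:lower}.
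\end{itemize}

\subsection{Related work}
\paragraph{Transfer RL with dynamics shifts.} After \citet{qu}, \citet{wu} studied tabular hybrid RL with a known upper bound on the bias, and \citet{zs} studied linear mixture MDPs. These works do not limit what is retained from the source.

\paragraph{Memory in RL.} Without transfer, a few value tables suffice for minimax sample complexity; see \citet{zzj} for online learning and \citet{clz} for a generative model. \citet{richens} show that a model can be extracted from an agent that solves sufficiently many multi-step goals. We consider a single task and measure how stored bits substitute for fresh samples.

\paragraph{Distribution testing.} Testing identity to a known law on $S$ points takes $\Theta(\sqrt S/\beta^2)$ samples \citep{paninski,vv}. The case of a reference law known through samples was settled by \citet{chan,bv,dk}. Closest to our work, \citet{amn} show that two parties holding $n$ samples each need $\widetilde\Theta(S^2/n^2)$ bits of communication to test closeness at a constant distance. \citet{dgkr} give a streaming closeness tester with $O(S/(\beta^2\sqrt d))$ samples and $O(d\log S)$ bits. The single-pair test behind Theorem~\ref{thm:upper} is a variant of these algorithms. Our main contribution is the lower bound, which Section~\ref{sec:lower} compares with earlier ones.

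\paragraph{Notation.} We write $\TV$, $\KL$ (in nats) and $\chi^2$ for the usual divergences, $\|\cdot\|$ for the Euclidean norm, and $\Poi_z$ for the Poisson law with mean $z$. The letter $C$ denotes absolute constants. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $\iota=\log(SAH/(\sigma\beta\delta))$. In our lower bounds they hide only powers of $\log(SA)$. We count episodes; each contains $H$ samples.

\section{Hybrid Transfer RL with a Source Summary}
\paragraph{Background.} We use the model of \citet{qu}. The source and the target are episodic MDPs with $S$ states, $A$ actions and horizon $H$. They share an initial law $\rho$ and rewards in $[0,1]$, and have time-independent kernels $p_\src$ and $p_\tar$. The \emph{shifted region} is
\[
\cB=\{(s,a):p_\src(\cdot\mid s,a)\ne p_\tar(\cdot\mid s,a)\}.
\]
The shift is \emph{$\beta$-separable} if these two laws are at total variation distance at least $\beta$ for every $(s,a)\in\cB$. The target is \emph{$\sigma$-reachable} if, for every pair, some policy visits it at some fixed step with probability at least $\sigma$. We call an instance \emph{valid} if it has both properties. A policy is \emph{$\varepsilon$-optimal} if its expected target return from $\rho$ is within $\varepsilon$ of the best possible.

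\begin{definition}[$M$-bit algorithm]
An $M$-bit algorithm consists of an encoder and an agent, which may share random bits. The encoder sees the source and writes a summary in $\{0,1\}^M$. The agent reads the summary, interacts adaptively with the target for at most $K$ episodes, and returns an answer. We set
\[
b=\min\big\{S,\max\{1,M/(SA)\}\big\}.
\]
\end{definition}
The summary may mix information from different pairs, and the agent's computation and working memory are unrestricted. In the lower bounds the encoder knows $p_\src$ exactly. In the upper bounds it has only a source dataset, with independent next states at each pair.

\paragraph{Goal.} The agent should output $\cB$ with $K$ as small as possible. Throughout, $S$ exceeds a sufficiently large absolute constant.

\paragraph{Benchmarking with HySRL.} Given $\widetilde\Omega(S/\beta^2)$ source samples per pair, Lemma~1 of \citet{qu} identifies $\cB$ with $M=\widetilde O(S^2A)$ and $K=\widetilde O(HS^2A/(\sigma\beta)^2)$. HySRL runs this step when $\varepsilon<\sigma\beta\sqrt{H/S}$, and otherwise discards the source.

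\section{Minimax Lower Bound}\label{sec:lower}
\begin{theorem}[Memory--sample lower bound]\label{thm:lower}
Let $A\ge2$, $H\ge2\log_2S+2$, $0<\beta\le10^{-3}$ and $0<\sigma\le1/4$. Fix one of the following tasks:
\begin{enumerate}
\item[(a)] output $\cB$;
\item[(b)] output an $\varepsilon$-optimal policy, where $\varepsilon\le\sigma\beta H/\sqrt S$.
\end{enumerate}
If an $M$-bit algorithm solves the task with probability at least $1/2$ on every valid instance with $|\cB|=1$, then
\[
K=\widetilde\Omega\left(\frac{S^2A}{\sigma\beta^2\sqrt b}\right).
\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}. As an example, a summary consisting of Q-functions, a policy and visit counts, stored to logarithmic precision, has $b=\widetilde O(H)$. Such a summary leaves the dependence on $S$ quadratic.

\paragraph{Idea of the proof.} Suppose a pair is sampled far fewer than $S$ times. A random perturbation of its next-state probabilities then shows up only as an excess of states seen more than once. We give the source law next states at many scales of probability. The shift perturbs the lightest scale, and a small change at the heaviest scale cancels its effect on the histogram of counts.

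To notice the shift, the agent must now know which scale the repeated states belong to. We write the change as a telescoping sum of exchanges between adjacent scales. Each exchange is equally faint, so one bit of the summary reveals very little about any of them. A direct-sum argument then shows that the pairs cannot share these bits, even if the agent learns some pairs exactly.

\paragraph{Comparisons to prior lower bounds.}
\textit{Lower bounds for HTRL.} Theorem~1 of \citet{qu} uses shifts that shrink with $\varepsilon$. It does not address the identification term in their upper bound.

\textit{Lower bounds for testing.} The bound of \citet{amn} allows interaction. However, it concerns one distribution at constant distance, and a party who knows the source through only $n$ samples. This confines it to $n\gtrsim S^{2/3}$ and excludes the abundant source data of HTRL. We cover an exactly known source, every small $\beta$, the full range of $b$, and one shifted pair among $\Theta(SA)$. The lower bounds of \citet{dgkr} restrict access to the samples, whereas ours restricts access to the reference law.

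\textit{Borrowed techniques.} Hiding light points behind heavy ones, and matching moments, are standard \citep{pvaliant,wy}. So are data-processing bounds for testing under communication constraints \citep{ac,hlps}, and conditioning on labels that make two inputs independent \citep{bjks}. The new ingredient is the chain of scales and its decomposition into faint exchanges (Lemma~\ref{lem:ensemble}).

\section{Shift Identification from a Sketch}
\subsection{Algorithm design}\label{sec:alg}
Fix an integer $d\in[1000,S]$, and let $n=\lceil500S/(\beta^2\sqrt d)\rceil$. Steps 1 and 3 are repeated $R=\lceil8\ln(2SA/\delta)\rceil$ times for every pair, with fresh samples and randomness.

\paragraph{Step 1: Sketch the source.} Draw $d$ source next states. Following \citet{dk}, split each state that occurs $k$ times among them into $k+1$ copies. Every later sample is assigned to a uniformly random copy of its state. Let $\hat p_1,\hat p_2$ be the empirical laws of two batches of $n$ source samples on these $S+d$ points. Draw a $d\times(S+d)$ sign matrix $G$ with independent rows, each having four-wise independent uniform entries \citep{ams}. Store the $d$ states, the seeds of $G$, and $G\hat p_1,G\hat p_2$. This takes $O(d\iota)$ bits.

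\paragraph{Step 2: Collect target samples.} We need $\bar n=2nR$ transitions from each pair. This is a coverage problem in the sense of \citet{atk}. To avoid an $S^2A$ overhead, we solve it with the staged Q-learning updates of \citet{zzj}.

Initialize $Q_h\equiv1$. Let $U_k$ be the set of pairs with fewer than $\bar n$ recorded transitions before episode $k$, and stop when it is empty. In episode $k$, act greedily with respect to the table that equals $1$ on $U_k$ and $Q_h$ elsewhere. Let $V_h^k(s)$ be the maximum of this table over actions, with $V_{H+1}^k=0$.

Divide the visits to each $(s,a,h)$ into stages of lengths $e_1=H$ and $e_{i+1}=\lfloor(1+1/H)e_i\rfloor$. After an episode that completes a stage, whose visits occurred in the set of episodes $I$, put
\begin{equation}\label{eq:update}
Q_h(s,a)\leftarrow\min\Big\{1,\ \frac1{|I|}\Big[\big(1+\tfrac1H\big)\sum_{k\in I}V^k_{h+1}(s^k_{h+1})+(H+1)\iota_0\Big]\Big\}.
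\end{equation}
Here $\iota_0=\ln(4SAHK/\delta)$, and $K$ is the episode budget.

\paragraph{Step 3: Compare.} Form $\hat q_1,\hat q_2$ from two batches of $n$ target samples, and compute
\[
T=\tfrac1d\big\langle G(\hat q_1-\hat p_1),\,G(\hat q_2-\hat p_2)\big\rangle .
\]
Declare the pair shifted if $T\ge\beta^2/S$ in a majority of the repetitions.

\subsection{Theoretical guarantees: sample complexity}
\begin{theorem}[Matching upper bound]\label{thm:upper}
Let $M\ge CSA\iota^2$, and suppose the source dataset has at least $CS\iota/\beta^2$ samples per pair. For a suitable $d$, the procedure above is an $M$-bit algorithm that, on every valid instance, outputs $\cB$ with probability at least $1-\delta$ using
\[
K=\widetilde O\left(\frac{S^2A}{\sigma\beta^2\sqrt b}+\frac{H^3SA}{\sigma}\right)\quad\text{episodes}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:upper}. The two theorems match up to logarithms whenever $H^3\le S/(\beta^2\sqrt b)$. Compared with HySRL, one can save a factor $S$ in memory or a factor $\sqrt S$ in episodes, but not both. Between these extremes, the best possible value of $K\sqrt M$ is $\widetilde\Theta(S^{5/2}A^{3/2}/(\sigma\beta^2))$.

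\paragraph{Extension: flat sources.} Call the source \emph{$F$-flat} if $p_\src(s'\mid s,a)\le F/S$ for all $s,a,s'$. Every source is $S$-flat. Define
\begin{equation}\label{eq:nstar}
n^\star=\min\left\{\frac{S}{\beta^2\sqrt b},\ \frac{\sqrt{FS}}{\beta^2}+\frac{FS}{\beta^4b}\right\}.
\end{equation}

\begin{theorem}[Trade-off for flat sources]\label{thm:flat}
Let $C\log^6S\le F\le S$, and consider all valid instances with an $F$-flat source.
\begin{enumerate}
\item[(a)] For $A,H,\beta,\sigma$ as in Theorem~\ref{thm:lower}, every $M$-bit algorithm that outputs $\cB$ with probability at least $1/2$ has $K=\widetilde\Omega(SAn^\star/\sigma)$.
\item[(b)] Under the conditions of Theorem~\ref{thm:upper}, some $M$-bit algorithm outputs $\cB$ with probability at least $1-\delta$ and has $K=\widetilde O(SA(n^\star+H^3)/\sigma)$.
\end{enumerate}
\end{theorem}
For constant $\beta$ and $F\le S^{1/3}$, the rate has four regimes:
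\begin{center}
\begin{tabular}{lcccc}
\toprule
bits per pair $b$ & $[1,F^2]$ & $[F^2,\sqrt{FS}]$ & $[\sqrt{FS},S/F]$ & $[S/F,S]$\\
\midrule
samples per pair $n^\star$ & $S/\sqrt b$ & $FS/b$ & $\sqrt{FS}$ & $S/\sqrt b$\\
\bottomrule
\end{tabular}
\end{center}
For example, when $F=S^{1/5}$, raising $b$ from $S^{3/5}$ to $S^{4/5}$ saves at most logarithmic factors. Memory helps polynomially on both sides of this interval.

\section{Conclusion}
In the worst case, halving the number of episodes needed to locate a separable shift requires about four times as much source memory, until the whole model is stored. The power of the logarithm in our lower bound is large, and we have not optimized it. We leave open whether the additive $H^3SA/\sigma$ can be removed. For policy learning we prove only a lower bound, since planning may need information that identification does not.

\appendix
\section{Proof of the Minimax Lower Bound}\label{app:lower}
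\subsection{Preliminaries and Notations}
We prove Theorems~\ref{thm:lower} and~\ref{thm:flat}(a) together. For the former take $F=S$, so that $n^\star=S/(\beta^2\sqrt b)$. For a parameter $\lambda>0$ chosen later, set
\[
N=\lfloor S/7\rfloor,\qquad L=\lceil9\ln S\rceil,\qquad\theta=L^6,\qquad\alpha=320\beta\le\tfrac12,\qquad\gamma=\alpha^2\lambda .
\]
We have $N\ge S/8$ and $F\ge4\theta$. Since $S$ is large, $L$ exceeds any fixed constant.

An \emph{ensemble} describes one next state. It draws a type $x$ from a law $\omega$ on a finite set. The type has a source intensity $\Lambda=\Lambda(x)$, and a target intensity $\Lambda'$ is drawn given $x$. The joint laws of the type and a Poisson count are
\[
\sP(x,y)=\omega_x\Poi_{\Lambda(x)}(y),\qquad \sQ(x,y)=\omega_x\,\E[\Poi_{\Lambda'}(y)\mid x].
\]
The ensemble is \emph{admissible} if:
\begin{itemize}
\item $\Lambda,\Lambda'\ge\lambda/2$, $\E\Lambda\le2\lambda$, and $\max\Lambda\le(F/4)\min\Lambda$;
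\item each of the events $\Lambda'\ge(1+\alpha)\Lambda$ and $\Lambda'\le(1-\alpha)\Lambda$ has probability at least $1/4$.
\end{itemize}

\begin{definition}[Concealed ensemble]\label{def:concealed}
An ensemble is \emph{$\kappa$-concealed} if there are countably many labels $w$, each with a probability $\varrho_w$, a law $u_w$ on types, a law $\mu_w$ on counts, and a channel $\Gamma_w$ from types to counts, such that:
\begin{enumerate}
\item $\sP(x,y)=\sum_w\varrho_wu_w(x)\mu_w(y)$;
\item $u_w\Gamma_w=\mu_w$, and $\chi^2(\Gamma_w(\cdot\mid x)\,\|\,\mu_w)\le\kappa$ whenever $u_w(x)>0$;
\item the law $\widetilde\sQ(x,y)=\sum_w\varrho_wu_w(x)\Gamma_w(y\mid x)$ satisfies $\TV(\sQ^{\otimes N},\widetilde\sQ^{\otimes N})\le1/20$.
\end{enumerate}
\end{definition}
It is enough to specify labels whose sum in item~1 is at most $\sP$. The remainder is covered by labels that fix both $x$ and $y$.

\subsection{Key lemmas}
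\begin{lemma}[Concealed ensembles exist]\label{lem:ensemble}
In each case below, provided $\kappa\le1$, there is an admissible $\kappa$-concealed ensemble with at most $\max\{S,\gamma^{-1/2}\}$ types:
\begin{enumerate}
\item[(i)] $\lambda\le\theta^{-4}$, with $\kappa=\theta^9\gamma^2/\min\{F\lambda,1\}$;
\item[(ii)] $\lambda\le\theta^{-4}$, $F\lambda\le1$ and $\gamma^2\le\theta^{-5}F/S$, with $\kappa=\theta^9\gamma^2$;
\item[(iii)] $\lambda\ge1$, with $\kappa=\theta^9\gamma^2$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:ensemble}.

Next consider $m\times N$ arrays $X$ of types and $Y$ of counts, with independent entries $(X_{\ell i},Y_{\ell i})$. Under $\PP_0$ all entries have law $\sP$. Under $\PP_\ell$, those in row $\ell$ have law $\sQ$ instead. A randomized \emph{tester} receives $Y$ and an $M$-bit function of $X$, which may depend on its random bits. It adaptively \emph{opens} at most $k$ rows, reading their types, and then gives one of $m+2$ verdicts. Its \emph{transcript} consists of the summary, the ordered list of opened rows with their types, and the verdict.

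\begin{lemma}[One changed row goes unnoticed]\label{lem:sum}
Let the ensemble be $\kappa$-concealed. For each $\ell$, let $\mathcal E_\ell$ be a set of transcripts in which row $\ell$ is not opened. Then
\[
\frac1m\sum_\ell\PP_\ell(\mathcal E_\ell)\ \ge\ \frac1m\sum_\ell\PP_0(\mathcal E_\ell)-\sqrt{\frac{\kappa M}{m}}-\sqrt{\frac{(k+1)\ln(m+2)}{m}}-\frac1{20}.
\]
\end{lemma}
\begin{proof}
Replace $\sQ$ by $\widetilde\sQ$, at a cost of $1/20$. The labels of all entries then have the same law under every hypothesis. Condition on them and on the random bits. Under $\PP_0$, the arrays $X$ and $Y$ are now independent, with product laws $u$ and $\mu$. Under $\PP_\ell$, row $Y_\ell$ is instead obtained from $X_\ell$ through a product channel $\Gamma^\ell$. Write $u^\ell,\mu^\ell$ for the row marginals of $u,\mu$.

\emph{The channel contracts information.} For one entry, and any law $v$ on the support of $u_w$, the triangle inequality in $L^2(\mu_w)$ and Pinsker's inequality give
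\[
\KL(v\Gamma_w\|\mu_w)\le\Big\|\sum_x(v-u_w)(x)\Big(\frac{\Gamma_w(\cdot\mid x)}{\mu_w}-1\Big)\Big\|_{L^2(\mu_w)}^2\le\kappa\|v-u_w\|_1^2\le2\kappa\,\KL(v\|u_w).
\]
This extends to any law $v$ on a row:
\begin{equation}\label{eq:sdpi}
\KL(v\Gamma^\ell\|\mu^\ell)\le2\kappa\,\KL(v\|u^\ell).
\end{equation}
Indeed, expand the left side by the chain rule. Each count is independent of the earlier counts given the earlier types. By convexity, conditioning on those types instead can only increase each term. Now apply the one-entry bound and the chain rule for $v$.

\emph{Most rows are barely constrained.} A transcript $\tau$ occurs exactly on a rectangle $\mathsf X_\tau\times\mathsf Y_\tau$. Let $\mathsf C_\tau$ be the set of type arrays that agree with $\tau$ on the opened rows. Then $\mathsf X_\tau$ consists of the arrays in $\mathsf C_\tau$ that have the recorded summary.

For a fixed summary, the sets $\mathsf C_\tau\times\mathsf Y_\tau$ are disjoint, since they describe the runs of the tester when it is handed that summary. Also, each type array lies in $\mathsf X_\tau$ for at most $(m+2)^{k+1}$ transcripts. Hence
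\[
\E_0\frac{u(\mathsf C_\tau)}{u(\mathsf X_\tau)}\le\sum_\tau u(\mathsf C_\tau)\mu(\mathsf Y_\tau)\le2^M,\qquad
\E_0\frac1{\mu(\mathsf Y_\tau)}\le\sum_\tau u(\mathsf X_\tau)\le(m+2)^{k+1}.
\]
Let $v_\tau^\ell$ and $\eta_\tau^\ell$ be the laws of $X_\ell$ and $Y_\ell$ given $\tau$, under $\PP_0$. Relative entropy from a product law is at least the sum over the marginals. With Jensen's inequality, this yields
\begin{equation}\label{eq:budget}
\E_0\sum_{\ell\text{ unopened}}\KL(v^\ell_\tau\|u^\ell)\le M,\qquad
\E_0\sum_\ell\KL(\eta^\ell_\tau\|\mu^\ell)\le(k+1)\ln(m+2).
\end{equation}

\emph{Change of measure.} Let $g$ and $g'$ be the densities of $v_\tau^\ell\Gamma^\ell$ and $\eta_\tau^\ell$ with respect to $\mu^\ell$. The rectangle structure gives $\PP_\ell(\tau)=\PP_0(\tau)\,\E_{\mu^\ell}[gg']$. Since $gg'\ge1-(1-g)_+-(1-g')_+$, Pinsker's inequality and \eqref{eq:sdpi} imply
\[
\PP_\ell(\tau)\ge\PP_0(\tau)\Big(1-\sqrt{\kappa\,\KL(v^\ell_\tau\|u^\ell)}-\sqrt{\KL(\eta^\ell_\tau\|\mu^\ell)}\Big).
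\]
Sum over $\tau\in\mathcal E_\ell$, average over $\ell$, and apply Cauchy--Schwarz and \eqref{eq:budget}. Finally, average over the labels and random bits.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:lower} and~\ref{thm:flat}(a)}
\paragraph{Choose the ensemble.} Take $\lambda=\theta^{-11}n^\star/S$, and round it down to $\theta^{-4}$ if it lies in $(\theta^{-4},1)$. Then
\[
\lambda\ge\theta^{-15}\frac{n^\star}{S},\qquad
\gamma\le C\theta^{-11}\min\Big\{\frac1{\sqrt b},\ \sqrt{\frac FS}+\frac F{\beta^2b}\Big\}.
\]
Apply Lemma~\ref{lem:ensemble} according to the first case below that holds.
\begin{itemize}
\item If $\lambda\ge1$, use (iii). Then $\kappa=\theta^9\gamma^2$.
\item If $F\lambda\ge1$, use (i). Again $\kappa=\theta^9\gamma^2$.
\item If $F/(\beta^2b)\ge\sqrt{F/S}$, use (i). Then $\kappa=\theta^9\alpha^2\gamma/F\le C\theta^{-2}/b$.
\item Otherwise $\gamma^2\le\theta^{-5}F/S$, so use (ii). Then $\kappa=\theta^9\gamma^2$.
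\end{itemize}
In every case $\kappa\le1/(\theta b)$. Since $n^\star\ge\sqrt S/\beta^2$, we have $\gamma\ge\theta^{-15}/\sqrt S$, so there are at most $S$ types.

\paragraph{Construct the MDPs.} There is an absorbing sink. The other states form a binary tree on $\{1,\dots,S-1\}$, in which actions $1$ and $2$ at node $i$ lead to nodes $2i$ and $2i+1$. All remaining moves from internal nodes lead to the sink. An episode starts at the root with probability $4\sigma$, and otherwise at the sink.

The tree has $\lfloor S/2\rfloor$ leaves, on at most two depths. Choose $N$ leaves of equal depth as \emph{probe states}; they are visited at a step $h_0\le H/2$. Name $2N$ other leaves $(i,+)$ and $(i,-)$, for $1\le i\le N$. All leaves except the probe states are absorbing. The reward is $1$ at the states $(i,+)$ and $0$ elsewhere. A tree move into $(i,+)$ succeeds with probability $1/4$, and otherwise leads to the sink. The tree moves alone make the target $\sigma$-reachable.

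The $m=NA$ pairs at probe states are the rows. Draw their types $X_{\ell i}$ independently from $\omega$. In the source, pair $\ell$ chooses $i$ with probability $p_\ell(i)\propto\Lambda(X_{\ell i})$, and chooses an independent fair sign. By admissibility these transition probabilities are at most $F/(8N)\le F/S$.

Target number $\ell$ changes only pair $\ell$. It chooses $i$ with probability $q_\ell(i)\propto\Lambda'_{\ell i}$, and chooses the sign $+$ with probability $1/2+\zeta$, where $\zeta=2\beta/\sqrt S$.

For Theorem~\ref{thm:flat} only, replace the source law at every non-probe pair by the uniform law. The source is then $F$-flat. These pairs are shifted by at least $1-2/S$ in every instance, and play no further role.

\paragraph{Check separation.} By Markov's inequality, $\sum_i\Lambda(X_{\ell i})\le20N\lambda$ with probability at least $0.9$. By Hoeffding's inequality, with probability at least $0.9$ both sets
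\[
I_+=\{i:\Lambda'_{\ell i}\ge(1+\alpha)\Lambda(X_{\ell i})\},\qquad I_-=\{i:\Lambda'_{\ell i}\le(1-\alpha)\Lambda(X_{\ell i})\}
\]
have at least $N/8$ elements. On these events $p_\ell(I_\pm)\ge1/320$. If the total intensity does not increase, then $q_\ell(I_+)\ge(1+\alpha)p_\ell(I_+)$. Otherwise $q_\ell(I_-)\le(1-\alpha)p_\ell(I_-)$. So $\TV(p_\ell,q_\ell)\ge\beta$, and the instance is valid, with probability at least $0.8$.

\paragraph{A correct answer names the row.} An estimate of $\cB$ \emph{names} $\ell$ if $\ell$ is its only probe pair. A policy names $\ell$ if, started at the root, it plays $\ell$ with probability $t_\ell>1/2$. An answer names at most one row.

In target $\ell$, playing $\ell$ earns $(1/2+\zeta)(H-h_0)$ in expectation. Every other choice earns at most $(H-h_0)/2$, because $H/4\le(H-h_0)/2$. A policy therefore loses at least
\[
2\sigma H\zeta(1-t_\ell)\ge4\varepsilon(1-t_\ell),
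\]
so an $\varepsilon$-optimal policy names $\ell$. For either task and every $\ell$, it follows that
\begin{equation}\label{eq:fail}
\PP(\text{the algorithm fails to name $\ell$ in target $\ell$})\le0.5+0.2=0.7 .
\end{equation}

\paragraph{Simulate the algorithm by a tester.} Put $n=N\lambda/4$, $\epsilon=10^{-5}/\ln(m+2)$ and $k=\lfloor100\epsilon m\rfloor$.The tester runs the agent and generates all tree moves and fair signs itself. For row $\ell$ it lists each index $i$ exactly $Y_{\ell i}$ times, in uniformly random order. Given the intensities and its length $|Y_\ell|$, this list is an i.i.d.\ sample from the normalized intensities. The first $\lfloor\min\{n,|Y_\ell|\}\rfloor$ requests at $\ell$ are served from the list. On a further request, the tester opens the row and samples from $p_\ell$ from then on. It aborts rather than open more than $k$ rows. Its verdict is the named row, ``none'', or ``abort''.

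We may assume $M\le Lbm$. Indeed $m\ge SA/8$, and a summary longer than $mN\lceil\log_2S\rceil$ bits can be replaced by $X$ itself. Thus $\kappa M/m\le L/\theta$.

\paragraph{Solve for the sample complexity.} Suppose that $4\sigma K\le\epsilon^2mn/4$. Each episode makes at most one request, and only if it starts at the root. So the expected number of requests is at most $4\sigma K$.

Given the types, $|Y_\ell|$ is Poisson with mean at least $2n$ under $\PP_0$. Chebyshev's inequality gives $\PP_0(|Y_\ell|<n)\le2/n$. Without the abort rule, the expected number of opened rows under $\PP_0$ is therefore at most
\[
\min\Big\{4\sigma K,\ \frac{4\sigma K+2m}{n}\Big\}\le\epsilon m .
\]
For the last inequality, use the first entry if $n\le4/\epsilon$ and the second otherwise. Hence $\PP_0(\text{abort})\le0.01$.

Let $\mathcal E_\ell$ be the event that the tester does not abort, does not open $\ell$, and does not name $\ell$. Then
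\[
\frac1m\sum_\ell\PP_0(\mathcal E_\ell)\ge0.99-\frac{k+1}m\ge0.98 .
\]
Both square roots in Lemma~\ref{lem:sum} are at most $0.04$. So $\PP_\ell(\mathcal E_\ell)\ge0.85$ for some $\ell$.

This event depends on at most the first $n$ signs at row $\ell$. Biasing them by $\zeta$ changes its probability by at most $\sqrt{2n\zeta^2}\le\sqrt{2\beta^2\lambda}\le0.05$. After this change, the simulation can be coupled to agree with a real run in target $\ell$ until it aborts or opens $\ell$. The algorithm thus fails to name $\ell$ with probability at least $0.8$, contradicting \eqref{eq:fail}. We conclude that
\[
K>\frac{\epsilon^2mN\lambda}{64\sigma}\ge\frac{SA\,n^\star}{C\sigma\,\theta^{15}\ln^2(SA)} .
\]
This proves both statements. \qed

\section{Proof of the Upper Bound}\label{app:upper}
\subsection{Key lemmas}
\begin{lemma}[Sample collection]\label{lem:cover}
For $K=\widetilde O(SA(\bar n+H^3)/\sigma)$, Step 2 ends within $K$ episodes with probability at least $1-\delta/2$.
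\end{lemma}
\begin{proof}
\emph{Good events.} Let $\xi_i\in[0,1]$ be adapted, with conditional means $\bar\xi_i$, and let $t>0$. Then $\exp\sum_i((1-e^{-t})\bar\xi_i-t\xi_i)$ is a supermartingale. Since $1-e^{-t}\ge t/(1+t)$, with probability at least $1-e^{-\iota_0}$ all partial sums satisfy
\begin{equation}\label{eq:mart}
\sum_i\bar\xi_i\le(1+t)\sum_i\xi_i+(1+1/t)\iota_0 .
\end{equation}
Let $W_h^k(s)$ be the largest probability of playing a pair in $U_k$ during steps $h,\dots,H$, starting from $s$. It is determined before episode $k$, and it is nonincreasing in $k$. Apply \eqref{eq:mart} with $t=1/H$ to the values $W_{h+1}^k(s_{h+1}^k)$ within each stage of each $(s,a,h)$. Apply it with $t=1$ to the values $V_1^k(s_1^k)$. These bounds hold together with probability at least $1-\delta/2$.

\emph{Optimism.} We show $V^k\ge W^k$ by induction on $k$. Entries equal to $1$ need no argument. Any other entry comes from \eqref{eq:update}, with a set $I$ of earlier episodes. By induction and \eqref{eq:mart}, it is at least
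\[
\frac1{|I|}\sum_{i\in I}p_\tar W^i_{h+1}(s,a)\ge p_\tar W^k_{h+1}(s,a),
\]
as required. In particular, $\E_{s\sim\rho}V_1^k(s)\ge\sigma$ while $U_k\ne\emptyset$.

\emph{Summation.} Suppose $K$ episodes are played. Put $Z_h=\sum_kV_h^k(s_h^k)$, and let $N_h$ count the episodes with $(s_h^k,a_h^k)\in U_k$. Then $\sum_hN_h\le SA(\bar n+H)$. Stage lengths satisfy $1+1/(2H)\le e_{i+1}/e_i\le1+1/H$, so each triple has $O(H\iota_0)$ stages. Summing \eqref{eq:update} over the visits in the following stage gives
\[
Z_h\le N_h+(1+1/H)^2Z_{h+1}+CSAH^2\iota_0^2 .
\]
Therefore $K\sigma\le2Z_1+2\iota_0\le CSA(\bar n+H^3\iota_0^2)$. This fails for a suitable $K$ of the stated order.
\end{proof}

\begin{lemma}[One repetition]\label{lem:test}
For a pair that is unshifted, or shifted by at least $\beta$, one repetition of Step 3 errs with probability at most $1/4$.
\end{lemma}
\begin{proof}
Let $p,q$ be the source and target laws after splitting. Splitting preserves total variation. Since $\E[1/(1+\mathrm{Bin}(d,z))]\le1/(dz)$, we have $\E\|p\|^2\le1/d$. Condition on a splitting with $\|p\|^2\le16/d$, which has probability at least $15/16$.

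Put $D=\|p-q\|^2$, $D_0=2\beta^2/S$, $\bar D=\max\{D,D_0\}$ and $v=\|p+q\|$. By Cauchy--Schwarz, either $D=0$ or $D\ge D_0$. The vectors $f_i=\hat q_i-\hat p_i$ are independent, with mean $q-p$ and covariance $\Sigma\preceq\mathrm{diag}(p+q)/n$. Thus $\langle f_1,f_2\rangle$ has mean $D$ and variance
\begin{equation}\label{eq:var}
\mathrm{tr}\,\Sigma^2+2(q-p)^\top\Sigma(q-p)\le v^2/n^2+2Dv/n .
\end{equation}
For fixed vectors $f,f'$, four-wise independence shows that $\langle Gf,Gf'\rangle/d$ has mean $\langle f,f'\rangle$ and variance at most $2\|f\|^2\|f'\|^2/d$. Hence $\E T=D$ and
\[
\Var\,T\le\frac{v^2}{n^2}+\frac{2Dv}{n}+\frac2d\Big(D+\frac2n\Big)^2 .
\]
We have $v\le8/\sqrt d+\sqrt D$, $1/n\le D_0\sqrt d/1000$ and $dD_0\le2$. These give $v/n\le\bar D/100$ and $\Var\,T\le0.025\bar D^2$. The threshold is $D_0/2$, so Chebyshev's inequality bounds the total error by $0.1+1/16$.
\end{proof}

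\subsection{Proof of Theorem~\ref{thm:upper}}
The summary has $O(SAd\iota^2)$ bits. We can therefore take $d=\min\{S,\lfloor cM/(SA\iota^2)\rfloor\}$ for a small constant $c$. The encoder uses $R(d+2n)=O(S\iota/\beta^2)$ samples per pair.

Generate the successive target next states of each pair in advance, as independent i.i.d.\ sequences. The tests use fixed portions of these sequences. By Lemma~\ref{lem:test} and Hoeffding's inequality, all majorities are correct with probability at least $1-SAe^{-R/8}\ge1-\delta/2$. Lemma~\ref{lem:cover} gives the episode bound. \qed

\subsection{Proof of Theorem~\ref{thm:flat}(b)}
Theorem~\ref{thm:upper} attains the first entry of \eqref{eq:nstar}. If $d<1000F^2/\beta^4$, then $S/(\beta^2\sqrt d)\le CFS/(\beta^4d)$, so it attains the second entry too.

Otherwise use the following test, without splitting. Form $\hat p_1,\hat p_2$ from $\lceil1000S/\beta^2\rceil$ source samples each. Form $\hat q_1,\hat q_2$ from
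\[
n=\Big\lceil1000\Big(\frac{\sqrt{FS}}{\beta^2}+\frac{FS}{\beta^4d}\Big)\Big\rceil
\]
target samples each. Store $\langle\hat p_1,\hat p_2\rangle$ along with the sketches, and use
\[
T=\langle\hat q_1,\hat q_2\rangle+\langle\hat p_1,\hat p_2\rangle-\tfrac1d\langle G\hat p_1,G\hat q_2\rangle-\tfrac1d\langle G\hat p_2,G\hat q_1\rangle .
\]
Keep the notation of Lemma~\ref{lem:test}. Given the samples, $T$ has mean $\langle f_1,f_2\rangle$. Bound \eqref{eq:var} applies with the smaller batch size, which is at least $1000\sqrt{FS}/\beta^2$. Since $v\le2\sqrt{F/S}+\sqrt D$, this part of the variance is at most $0.005\bar D^2$. The sketches add at most
\[
\frac8d\,\E\|\hat p_1\|^2\,\E\|\hat q_1\|^2\le\frac{16F}{dS}\Big(\frac{2F}S+2D+\frac1n\Big)\le0.028\bar D^2 .
\]
By Chebyshev's inequality the error is below $1/4$. The proof of Theorem~\ref{thm:upper} now applies with this $n$. Use whichever test needs fewer samples. \qed

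\section{Auxiliary Proofs}\label{app:ensemble}
Write $\epsilon_0=2S^{-3}$. For a signed measure $c=c_+-c_-$, let $|c_\pm|$ be the masses of its two parts, and let $|c|=|c_+|+|c_-|$.

\subsection{Proof of Lemma~\ref{lem:ensemble}, cases (i) and (ii)}
\paragraph{Build the chain of scales.} Let $J$ be the largest integer with $\theta^J\le\min\{F/4,\theta^{-3}/\lambda\}$, and put $\lambda_j=\theta^j\lambda$. Then $1\le J\le L$ and
\begin{equation}\label{eq:top}
\theta^{-4}\min\{F\lambda,1\}\le\lambda_J\le\theta^{-3}.
\end{equation}
Types are grouped into levels $0,\dots,J$. Level $j\ge1$ has probability $\omega_j=\theta^{-j}/L$, and level $0$ has the remaining probability $\omega_0\ge1/2$. Each level $j<J$ is a single \emph{ordinary} type of intensity $\lambda_j$. In case (ii), so is level $J$.

At level $0$, let $\Lambda'=(1\pm\alpha)\lambda$ with a fair sign. Other ordinary types keep their intensity. The change at level $0$ is
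\[
\nu(y)=\sQ(0,y)-\sP(0,y)=\tfrac12\omega_0\alpha^2\lambda^2\,\partial_z^2\Poi_z(y)\quad\text{for some }z=z(y)\in[\lambda/2,3\lambda/2].
\]
Since $\partial_z^2\Poi_z(y)=\Poi_z(y-2)-2\Poi_z(y-1)+\Poi_z(y)$, we get
\begin{equation}\label{eq:nu}
-\alpha^2\lambda^2\le\nu(1)<0,\qquad
0<\nu(y)\le\frac{\alpha^2\lambda^2}2\frac{(3\lambda/2)^{y-2}}{(y-2)!}\le\frac{\alpha^2\lambda^2}{\lambda_j^2}\frac{(2\lambda_j)^y}{y!}\quad(y\ge2,\ j\ge1).
\end{equation}
All intensities are below $1/2$, so every count exceeds $L$ with probability at most $\epsilon_0$.

\paragraph{Cancel the change at the top level, in case (i).} Let $I=[\lambda_{J-1},\lambda_J]$. We claim there is a signed measure $c$ on $I$, with at most $L+2$ atoms, such that
\begin{equation}\label{eq:match}
\int\Poi_z(y)\,c(dz)=-\nu(y)\quad(0\le y\le L),\qquad |c|\le\frac{18L^4\alpha^2\lambda^2}{\lambda_J^2}\le\frac\theta2\cdot\frac{\gamma}{\lambda_J}\,\omega_J .
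\end{equation}
Let $g$ be a polynomial of degree at most $L$, and put $\|g\|_*=\sup_{[0,\lambda_J]}|g|$. The Markov brothers' inequality states that $\|g'\|_*\le(2L^2/\lambda_J)\|g\|_*$. It implies $\|g\|_*\le\sup_I|g|+(2L^2/\theta)\|g\|_*$, and hence $\|g\|_*\le2\sup_I|g|$. With $\tilde g(z)=e^{-z}g(z)$, the functional
\[
\Phi(g)=\omega_0\big[\tilde g(\lambda)-\tfrac12\tilde g(\lambda+\alpha\lambda)-\tfrac12\tilde g(\lambda-\alpha\lambda)\big]
\]
therefore satisfies
\[
|\Phi(g)|\le\frac{\alpha^2\lambda^2}2\Big(1+\frac{2L^2}{\lambda_J}\Big)^2\|g\|_*\le\frac{9L^4\alpha^2\lambda^2}{\lambda_J^2}\sup_I|g| .
\]
On this $(L+1)$-dimensional space with the norm $\sup_I|\cdot|$, the dual unit ball is the convex hull of the signed point evaluations on $I$. By Carath\'eodory's theorem, $\Phi$ is represented by a signed measure with at most $L+2$ atoms and total mass at most $9L^4\alpha^2\lambda^2/\lambda_J^2$. Multiplying this measure by $e^z\le2$ and taking $g=z^y/y!$ proves \eqref{eq:match}.

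By \eqref{eq:nu}, both $c_+$ and $c_-$ are nonzero. Level $J$ has one \emph{compensating} type for each atom $x$ of $c_-$. Its intensity is $x$ and its probability is $\omega_x=\omega_Jc_-(x)/|c_-|$. With probability $t=|c_-|/\omega_J$, its intensity is redrawn from $c_+/|c_+|$; otherwise it is kept. Here $t\le1/2$, by \eqref{eq:match} and $\gamma/\lambda_J\le1/\theta$. Summing \eqref{eq:match} over $y$ and using $\sum_y\nu(y)=0$ also gives
\begin{equation}\label{eq:mass}
\big||c_+|-|c_-|\big|\le3\epsilon_0 .
\end{equation}

In both cases the ensemble is admissible. We have $\E\Lambda\le\lambda+J\lambda/L\le2\lambda$ and $\lambda_J/\lambda\le F/4$, and level $0$ supplies the two required events. There are at most $2L+2\le S$ types.

\paragraph{Decompose into exchanges between adjacent levels.} For $1\le j\le J$ and $1\le y\le L$, define on the types of levels $j-1$ and $j$
\[
\Delta_{j,y}(x)=\begin{cases}
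\nu(y),&x\text{ on level }j-1,\\
-\nu(y),&x\text{ ordinary, on level }j,\\
\dfrac{c_-(x)}{|c_-|}\displaystyle\int\Poi_z(y)\,c_+(dz)-c_-(x)\Poi_x(y),&x\text{ compensating}.
\end{cases}
\]
Then $\sum_x\Delta_{j,y}(x)=0$, using \eqref{eq:match} at the top level. Set
\[
\phi=\frac{(8\lambda_j)^y}{y!}\le\frac12,\qquad\psi(x)=\frac{2\Delta_{j,y}(x)}{\sP(x,y)} .
\]
Introduce a label $w=(j,y)$ with $\varrho_wu_w(x)=\sP(x,y)/(2\phi)$ on these two levels. Under $\mu_w$ the count is $y$ with probability $\phi$, and $0$ otherwise. Under $\Gamma_w(\cdot\mid x)$ it is $y$ with probability $\phi(1+\psi(x))$, and $0$ otherwise. Since $\Delta_{j,y}$ sums to zero, $u_w\Gamma_w=\mu_w$.

These labels use no more mass than $\sP$ has. A type occurs for at most two values of $j$, and each uses half of $\sP(x,y)$. At count $0$ they use at most $\omega_x\sum_{y\ge1}8^{-y}\le\sP(x,0)$ in total.

\paragraph{Bound each exchange.} The $\chi^2$ divergence for label $(j,y)$ and type $x$ is $\phi\psi^2/(1-\phi)\le2\phi\psi^2$.

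First let $x$ be ordinary and $y=1$. Then $\sP(x,1)\ge\lambda/(2L)$, so \eqref{eq:nu} gives $|\psi|\le4L\gamma\le1$. Thus $2\phi\psi^2\le16L^2\gamma^2\le\kappa$.

In all other cases, \eqref{eq:nu} and \eqref{eq:match} give the first bound below. The second holds because $\Lambda(x)\in[\lambda_j/\theta,\lambda_j]$:
\[
|\Delta_{j,y}(x)|\le\frac\theta2\,\omega_x\frac\gamma{\lambda_j}\frac{(2\lambda_j)^y}{y!},\qquad
\sP(x,y)\ge\frac{\omega_x}2\frac{(\lambda_j/\theta)^y}{y!}.
\]
Consequently
\[
2\phi\psi^2\le8\theta^2(\gamma/\lambda_j)^2(32\theta^2\lambda_j)^y .
\]
Since $32\theta^2\lambda_j\le1$, for $y\ge2$ this is at most $\theta^7\gamma^2\le\kappa$, at every level. For a compensating type and $y=1$, it is $256\theta^4\gamma^2/\lambda_J\le\kappa$, by \eqref{eq:top}.

We must also check that $\Gamma_w$ is a channel. From $\phi\le1/2$ and $2\phi\psi^2\le1$ we get $\phi(1+\psi)\le1$. It remains to show $\psi\ge-1$. For a compensating type, $\psi\ge-2t\ge-1$. For an ordinary type, the only case left with $\psi<0$ is $y\ge2$ on level $j$. There \eqref{eq:nu} gives
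\[
\frac{\nu(y)}{\sP(j,y)}\le\frac{L\alpha^2}{\theta^j}\,y(y-1)\Big(\frac3{2\theta^j}\Big)^{y-2}\le\frac{2L}\theta\le\frac12 .
\]

\paragraph{Compare $\widetilde\sQ$ with $\sQ$.} For $1\le y\le L$ we have $\widetilde\sQ(x,y)-\sP(x,y)=\sum_j\Delta_{j,y}(x)$. This sum telescopes. It equals $\nu(y)$ on level $0$, zero on the intermediate levels, and $\Delta_{J,y}(x)$ on level $J$. For $y>L$ we have $\widetilde\sQ=\sP$. The three laws have the same type marginal, which determines their values at $y=0$.

In case (i), \eqref{eq:mass} bounds the $\ell_1$ difference between $\sQ$ and $\widetilde\sQ$ on $1\le y\le L$ by $3\epsilon_0$. The counts above $L$ add at most $2\epsilon_0$, and count $0$ at most doubles the total. Hence $\TV(\sQ^{\otimes N},\widetilde\sQ^{\otimes N})\le5N\epsilon_0\le1/20$.

In case (ii), let $\sQ'$ equal $\widetilde\sQ$ on level $J$ and $\sQ$ elsewhere. Then $\TV(\sQ',\widetilde\sQ)\le2\epsilon_0$. By \eqref{eq:nu}, \eqref{eq:top} and the hypotheses of case (ii),
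\[
\chi^2(\sQ'\|\sQ)=\frac{\big(\sum_{y=1}^L\nu(y)\big)^2}{\sP(J,0)}+\sum_{y=1}^L\frac{\nu(y)^2}{\sP(J,y)}
\le\frac{C\alpha^4\lambda^4}{\omega_J\lambda_J^2}=\frac{CL\gamma^2}{\theta^J}\le\frac{CL\theta^4\gamma^2}{F}\le\frac{CL}{\theta S}.
\]
Pinsker's inequality gives $\TV(\sQ^{\otimes N},\widetilde\sQ^{\otimes N})\le\sqrt{CL/\theta}+2N\epsilon_0\le1/20$. \qed

\subsection{Proof of Lemma~\ref{lem:ensemble}, case (iii)}
\paragraph{Rotate the intensities.} Since $\kappa\le1$, the integer $D=\lfloor1/(L\sqrt\gamma)\rfloor$ is at least $12$. Put $\eta=2\pi/D$, so that $2\pi L\sqrt\gamma\le\eta\le4\pi L\sqrt\gamma$. Let the type $x$ be uniform on the $D$ multiples of $\eta$ modulo $2\pi$. With a fair sign, set
\[
\Lambda(x)=\lambda+\frac{\sqrt\lambda}L\cos x,\qquad\Lambda'=\Lambda(x\pm\eta).
\]
Both intensities lie in $[\lambda/2,2\lambda]$, and they are exchangeable. In particular, $\sP$ and $\sQ$ have the same count marginal.

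With probability at least $2/3-2/D\ge1/2$, we have $|\sin(x\pm\eta/2)|\ge1/2$. In that event,
\[
|\Lambda'-\Lambda|\ge\frac{\sqrt\lambda}L\sin\frac\eta2\ge\frac{\sqrt\lambda\,\eta}{\pi L}\ge2\alpha\lambda\ge\alpha\Lambda .
\]
By exchangeability the two directions are equally likely. So the ensemble is admissible.

\paragraph{One label suffices.} Let $\mathcal Y=\{y:|y-\lambda|\le L\sqrt\lambda\}$. By Bernstein's inequality, each Poisson law in the ensemble puts mass at most $2e^{-L/3}\le\epsilon_0$ outside $\mathcal Y$. For $y\in\mathcal Y$ and $|v|\le1$, put $z=\lambda+v\sqrt\lambda/L$ and $f_y(v)=\ln(\Poi_z(y)/\Poi_\lambda(y))$. Then $f_y(0)=0$ and
\[
|f_y'(v)|=\frac{\sqrt\lambda\,|y-z|}{Lz}\le3,\qquad|f_y''(v)|=\frac{\lambda y}{L^2z^2}\le1 .
\]
Thus $x\mapsto\exp f_y(\cos x)$ is at least $e^{-3}$ and has second derivative bounded by a constant. Write $\Delta_x(y)=\sQ(y\mid x)-\sP(y\mid x)$, which is a second difference in $x$. On $\mathcal Y$ we obtain
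\[
\sP(y\mid x)\ge e^{-3}\Poi_\lambda(y),\qquad|\Delta_x(y)|\le C\eta^2\Poi_\lambda(y).
\]
Take one label, with $\varrho=e^{-3}\Poi_\lambda(\mathcal Y)$, $u=\omega$, $\mu=\Poi_\lambda(\cdot\mid\mathcal Y)$ and
\[
\Gamma(y\mid x)=\mu(y)+\varrho^{-1}\big[\Delta_x(y)-\Delta_x(\mathcal Y)\mu(y)\big]\qquad(y\in\mathcal Y).
\]
It uses no more mass than $\sP$ has. Moreover $|\Gamma(y\mid x)/\mu(y)-1|\le CL^2\gamma\le1$. So $\Gamma$ is a channel, and its $\chi^2$ divergence from $\mu$ is at most $CL^4\gamma^2\le\kappa$. Since $\sum_x\omega_x\Delta_x=0$, we have $u\Gamma=\mu$. Finally, $\widetilde\sQ$ differs from $\sQ$ only through the counts outside $\mathcal Y$ and the term $|\Delta_x(\mathcal Y)|\le\epsilon_0$. Hence $\TV(\sQ^{\otimes N},\widetilde\sQ^{\otimes N})\le2N\epsilon_0\le1/20$. \qed

\end{document}
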